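\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\let\Re\undefined
\let\Im\undefined
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{The large $N$ limit of the Harish-Chandra--Itzykson--Zuber integral for generic complex spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Harish-Chandra--Itzykson--Zuber integral $H_N$ of two $N\times N$ matrices with bounded complex eigenvalues, without any smallness assumption. We prove that $N^{-2}\log|H_N|$ converges in mean to a deterministic limit when the eigenvalues are sampled independently from two compactly supported measures with continuous logarithmic potentials. This includes the oscillatory case of real eigenvalues and an imaginary coupling constant of any size. For such spectra the zeros of $H_N$ in the coupling constant have a deterministic limiting distribution. For arbitrary limiting measures there is a largest possible growth rate, with $-\infty$ allowed, and every sequence of spectra attains it after an $o(1)$ perturbation. We have no closed formula for the limit in general. For complex conjugate spectra we express it through partial balayage.

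The proof passes from exponential sums to vectors of polynomials, as in the type I multiple orthogonality of the normal matrix model with insertions. Its main step is the existence of a transfinite diameter for vector polynomials whose norm is given by finitely many linear forms on disks.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The Harish-Chandra--Itzykson--Zuber integral}
For $a,b\in\CC^N$ let $A$ and $B$ be the diagonal matrices with these entries. The Harish-Chandra--Itzykson--Zuber (HCIZ) integral is
\begin{equation}\label{HN}
H_N(a,b)=\int_{U(N)}e^{N\Tr(AUBU^*)}\,dU,
\end{equation}
with $dU$ the Haar probability measure. By \cite{HC,IZ},
\begin{equation}\label{HCformula}
H_N(a,b)=\gamma_N\frac{D_N(a,b)}{\Delta(a)\Delta(b)},\qquad
D_N(a,b)=\det\left[e^{Na_ib_j}\right]_{i,j=1}^N,
\end{equation}
where $\Delta$ is the Vandermonde determinant and $\gamma_N=N^{-N(N-1)/2}\prod_{k<N}k!$. Stirling's formula gives $N^{-2}\log\gamma_N=-\frac34+O(N^{-1}\log N)$. Our subject is the limit of
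\begin{equation}\label{FN}
F_N(a,b)=\frac1{N^2}\log|H_N(a,b)|.
\end{equation}

For real $a$ and $b$ the integrand in \eqref{HN} is positive. The limit was then predicted by Matytsin \cite{Mat} and established by Guionnet and Zeitouni \cite{GZ} through large deviations; see also \cite{Gui}, and \cite{MM} for recent work on computing it.

For complex eigenvalues the integrand oscillates. This happens in the Fourier transform of a unitarily invariant random matrix, where $a$ is imaginary and $b$ is real. Complex versions of Matytsin's equations are also used in gauge theory \cite{GrM,KMV}. The rigorous asymptotic results that we know for general complex spectra concern matrices of low rank \cite{GM}, or spectra in a sufficiently small disk, where Novak \cite{Nov} obtained the genus expansion studied in \cite{Col,GGN,ZJ}. To our knowledge, the existence of a limit for general complex spectra of full rank and arbitrary size has remained open.

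Some genericity is needed. Take $a_j=4\pi i j/N$ and $b_j=j/N$. For even $N$ two rows in \eqref{HCformula} agree, so $F_N=-\infty$. For odd $N$ we have $|D_N|=N^{N/2}$ and $F_N$ has a finite limit. We show that such resonances are exceptional.

\subsection{Insertions in the normal matrix model}
Let $X$ be an $n\times n$ complex Ginibre matrix with entries of variance $1/N$. The partition function of the normal matrix model with unit charges inserted at $a_1,\dots,a_m$ is proportional to $\EE\prod_i|\det(X-a_i)|^2$. By \cite{AV} this is a constant multiple of
\[
\frac{\det\left[e_{n+m}(Na_i\bar a_j)\right]_{i,j=1}^m}{|\Delta(a)|^2},\qquad e_k(x)=\sum_{j<k}\frac{x^j}{j!}.
\]
For $m=N$ and $n\to\infty$ the ratio becomes $H_N(a,\bar a)/\gamma_N$; compare \cite{DS}. Much is known in this positive setting. One macroscopic charge was analyzed in \cite{BBLM}, and the free energy has been expanded to all orders for regular connected droplets \cite{BHWY}. Once $\bar a$ is replaced by an independent vector $b$, there is no Coulomb gas to work with.

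\subsection{Vectors of type I polynomials}
Our starting point is the paper of Kieburg, Kuijlaars and Lahiry \cite{KKL} on two charges of size $cN$ at $\pm ip$. Following \cite{BKP}, they characterize the planar orthogonal polynomial $P$ of degree $n$ by a relation
\begin{equation}\label{typeI}
P(z)(z^2+p^2)^{cN}+Q_1(z)e^{-ipNz}+Q_2(z)e^{ipNz}=O(z^{n+2cN}),\qquad z\to0,
\end{equation}
with polynomials $Q_1,Q_2$. In one phase of the model they solve the associated Riemann--Hilbert problem by means of a vector equilibrium problem on the real line.

Relation \eqref{typeI} makes no reference to positivity. It imposes conditions on several functions separately, and one more condition on their sum. The determinant $D_N$ has the same structure. It belongs to the interpolation problem for the sums $\sum_jc_je^{Nb_jz}$, and grouping the $b_j$ into $r$ disks splits such a sum into $r$ terms of known growth.

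For general spectra there is no symmetry that tells us on which contours a vector equilibrium problem should be posed. We keep the vector of polynomials and the polynomial matrix that solves the interpolation problem, and we use them to compare consecutive degrees. No contours have to be found.

\section{Statement of results}

\subsection{Existence of the limit}
All measures have compact support in $\CC$. As in \cite{ST} we write
\[
U^\mu(z)=\int\log\frac1{|z-\zeta|}\,d\mu(\zeta),\qquad I(\mu)=\int U^\mu\,d\mu .
\]
The closed disk with center $x$ and radius $\rho$ is $D(x,\rho)$, and $dA$ is area measure.

\begin{definition}\label{def:diffuse}
Let $\mu,\nu$ be probability measures.
\begin{itemize}
\item[(a)] A sequence $a^N\in\CC^N$ \emph{tends to} $\mu$ if its entries are uniformly bounded and $\frac1N\sum_i\delta_{a_i^N}\to\mu$ weakly.
\item[(b)] Random spectra $(a^N,b^N)$ are \emph{diffuse with limit} $(\mu,\nu)$ if for each $N$ the $2N$ entries are independent, the entries are uniformly bounded, the two expected empirical measures converge weakly to $\mu$ and $\nu$, and
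\begin{equation}\label{omega}
\omega(\eps):=\sup\,\EE\log\Big(1+\frac{\eps}{|\xi-\zeta|}\Big)\to0\qquad\text{as }\eps\to0.
\end{equation}
The supremum is over all $\zeta\in\CC$, all $N$, and all entries $\xi$ of $(a^N,b^N)$.
\end{itemize}
\end{definition}

Condition \eqref{omega} passes to $\mu$ and $\nu$ and forces $U^\mu$ and $U^\nu$ to be continuous. Conversely, if these potentials are continuous, then independent samples from $\mu$ and $\nu$ are diffuse, by Dini's theorem. This covers bounded densities on intervals, on circles and on planar domains.

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\mu,\nu$ be compactly supported probability measures on $\CC$ with continuous logarithmic potentials. There is a real number $F(\mu,\nu)$ such that
\begin{equation}\label{mainlimit}
\lim_{N\to\infty}\EE\left|\frac1{N^2}\log|H_N(a^N,b^N)|-F(\mu,\nu)\right|=0
\end{equation}
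for all diffuse random spectra with limit $(\mu,\nu)$.
\end{theorem}

The next theorem deals with arbitrary measures and deterministic spectra. Let $\mu_\eps$ be the convolution of $\mu$ with the uniform probability measure on $D(0,\eps)$.

\begin{theorem}\label{thm:general}
Let $\mu,\nu$ be any compactly supported probability measures on $\CC$.
\begin{itemize}
\item[\rm(a)] As $\eps\downarrow0$, the numbers $F(\mu_\eps,\nu_\eps)$ decrease to a limit $F(\mu,\nu)\in[-\infty,\infty)$. For continuous potentials this is the number in Theorem \ref{thm:main}.
\item[\rm(b)] If $a^N$ tends to $\mu$ and $b^N$ tends to $\nu$, then $\limsup F_N(a^N,b^N)\le F(\mu,\nu)$.
\item[\rm(c)] For all such sequences there are $\tilde a^N,\tilde b^N$ with
\[
\max_i\big(|\tilde a_i^N-a_i^N|+|\tilde b_i^N-b_i^N|\big)\to0
\quad\text{and}\quad F_N(\tilde a^N,\tilde b^N)\to F(\mu,\nu).
\]
\end{itemize}
\end{theorem}

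\subsection{Zeros in the coupling constant}
Write $z\mu$ for the image of $\mu$ under multiplication by $z$.

\begin{theorem}\label{thm:zeros}
Let $(a^N,b^N)$ be diffuse with limit $(\mu,\nu)$, and put $f(z)=F(z\mu,\nu)$. Then $f$ agrees almost everywhere with a subharmonic function, and for every compact $K\subset\CC$,
\[
\EE\int_K\left|F_N(za^N,b^N)-f(z)\right|dA(z)\to0 .
\]
The zero counting measure of $z\mapsto H_N(za^N,b^N)$, divided by $N^2$, converges vaguely in probability to the Riesz measure of that subharmonic function.
\end{theorem}

\subsection{Conjugate spectra and partial balayage}
For a finite positive measure $\mu$, the largest subharmonic function below $|z|^2+2U^\mu$ has the form
\begin{equation}\label{Qmu}
Q_\mu=|z|^2+2U^{\mu^\flat}.
\end{equation}
Here $\mu^\flat\le dA/\pi$ is a positive measure of the same mass as $\mu$, called its partial balayage \cite{GS}. Let $J(\rho)=I(\rho)+\int|z|^2d\rho$, and let $\bar\mu$ be the reflection of $\mu$ in $\RR$.

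\begin{theorem}\label{thm:balayage}
Fix $R>0$. Uniformly for $a\in D(0,R)^N$, with empirical measure $\mu_a$,
\begin{equation}\label{diagonal}
F_N(a,\bar a)=J(\mu_a^\flat)-\tfrac34+O(N^{-1}\log N).
\end{equation}
For every compactly supported probability measure, $F(\mu,\bar\mu)=J(\mu^\flat)-\frac34$.
\end{theorem}

For $\mu=\frac12(\delta_{ip}+\delta_{-ip})$ with $p\ge1$, the measure $\mu^\flat$ fills two disks. These are the holes of the droplet in the last phase described in \cite{KKL}, with $c=\frac12$. A formula of this kind is suggested by the dispersionless Toda hierarchy, which governs both planar domains \cite{WZ} and the formal HCIZ integral \cite{ZJ}.

\subsection{A transfinite diameter for vector polynomials}
Fix $r\ge1$. For points $z_1,\dots,z_{rn}\in\CC$ and vectors $v_1,\dots,v_{rn}\in\CC^r$, let $\tau(z,v)$ be the determinant of the $rn\times rn$ matrix with rows
\[
\big(v_i^T,\ z_iv_i^T,\ \dots,\ z_i^{n-1}v_i^T\big).
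\]
Consider finitely many triples $(\ell_\alpha,K_\alpha,c_\alpha)$. The $\ell_\alpha$ are unit vectors that span $\CC^r$, the $K_\alpha$ are closed disks of positive radius, and $c_\alpha\in\RR$. Put
\begin{equation}\label{Tn}
T_n=\max\Big\{|\tau(z,v)|\,e^{-n\sum_ic_{\alpha_i}}\ :\ v_i=\ell_{\alpha_i},\ z_i\in K_{\alpha_i}\Big\},
\end{equation}
where the maximum is also over the indices $\alpha_1,\dots,\alpha_{rn}$.

\begin{theorem}\label{thm:diameter}
There is a constant $C$ such that for all large $n$,
\begin{equation}\label{monotone}
\frac{\log T_{n+1}}{(n+1)(n+2)}\ge\frac{\log T_n}{n(n+1)}-\frac{C\log n}{n^2}.
\end{equation}
The sequence $n^{-2}\log T_n$ has a finite limit.
\end{theorem}

For $r=1$ the limit is the classical weighted transfinite diameter \cite{ST}, extended to line bundles in \cite{BB}. If only $r$ different vectors $\ell_\alpha$ occur, then a nonzero $\tau$ factors into Vandermonde determinants. We need $r+1$ vectors in general position, as in \eqref{typeI}. Then $\tau$ is an alternating sum of such products, and its size depends on cancellations.

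\subsection{Method of proof and outline}
An extremal configuration in \eqref{Tn} determines an $r\times r$ matrix polynomial $Y$ with $v_i^TY(z_i)=0$. The right null vectors $w_i$ of $Y(z_i)$ give a second determinant $\tau(z,w)$. The product $\tau(z,v)\tau(z,w)$ is explicit, and it is related to $T_{n+1}/T_n$. It remains to bound the quotient $\tau(z,v)/\tau(z,w)$. We do so in Section \ref{sec:matrix}, using that extremality keeps the residues of $Y^{-1}Y'$ polynomially bounded. Theorem \ref{thm:diameter} follows in Section \ref{sec:diameter}.

In Section \ref{sec:kernel} we deduce a limit for the integral of $|D_N|^2$ over configurations with prescribed numbers of points in given disks. In Section \ref{sec:proofs} we show that diffuse spectra nearly maximize $|D_N|$ among nearby spectra, and we prove Theorems \ref{thm:main}--\ref{thm:zeros}. Section \ref{sec:balayage} contains the proof of Theorem \ref{thm:balayage}. The letter $C$ denotes constants that may change from line to line.

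\section{An inequality for matrix polynomials}\label{sec:matrix}

\subsection{Setup and statement}
Call an $r\times r$ matrix polynomial $Y(z)=Sz^n+\cdots$ \emph{regular} if $S$ is invertible and the zeros $z_1,\dots,z_{rn}$ of $\det Y$ are simple. There are unit vectors $v_i,w_i$, unique up to phase, with $v_i^TY(z_i)=0$ and $Y(z_i)w_i=0$. For some nonzero numbers $\kappa_i$,
\begin{equation}\label{inverse}
Y(z)^{-1}=\sum_{i=1}^{rn}\frac{\kappa_iw_iv_i^T}{z-z_i}.
\end{equation}
The following identity is standard in the theory of matrix polynomials \cite{GLR}.

\begin{lemma}\label{lem:product}
We have $|\tau(z,v)\,\tau(z,w)|\prod_i|\kappa_i|=|\det S|^{-n}$.
\end{lemma}
\begin{proof}
Let $m_j=\sum_i\kappa_iz_i^jw_iv_i^T$. Since $Y^{-1}=S^{-1}z^{-n}+O(z^{-n-1})$, we have $m_j=0$ for $j<n-1$ and $m_{n-1}=S^{-1}$. Both sides of the identity equal $|\det[m_{j+l}]_{j,l=0}^{n-1}|$.
\end{proof}

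We may therefore define
\[
\Theta(Y)=\log\left|\frac{\tau(z,v)}{\tau(z,w)}\right|.
\]
This is continuous in $Y$, it vanishes for $r=1$, and $\Theta(UYV)=\Theta(Y)$ for constant unitary matrices $U,V$.

\begin{proposition}\label{prop:key}
Fix $r$ and $C_0\ge1$. Let $Y$ be regular of degree $n\ge2$, and suppose that
\begin{itemize}
\item[\rm(i)] the residues of $Y^{-1}Y'$ have norm at most $n^{C_0}$,
\item[\rm(ii)] $|z_i|\le C_0$, and $|z_i-z_j|\ge n^{-C_0}$ for $i\ne j$,
\item[\rm(iii)] $S^{-1}$ and the coefficients of $Y$ have norm at most $e^{C_0n}$.
\end{itemize}
Then $\Theta(Y)\le Cn\log n$, where $C$ depends only on $r$ and $C_0$.
\end{proposition}

\subsection{Removing a row and a column}
We write $\mathbf e$ for the last standard basis vector, in whichever dimension is being used.

\begin{lemma}\label{lem:step}
Let $B$ and $\widehat B=\left(\begin{smallmatrix}B&\xi\\ \eta^T&y\end{smallmatrix}\right)$ be regular of degree $n$, of sizes $k$ and $k+1$, with coprime determinants. Let $(\zeta_j,v_j,w_j)$ and $(x_i,\hat v_i,\hat w_i)$ be their zeros and unit null vectors. Then
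\begin{equation}\label{step}
\Theta(\widehat B)=\Theta(B)+\sum_{j=1}^{kn}\log\frac{|\eta(\zeta_j)^Tw_j|}{|v_j^T\xi(\zeta_j)|}
+\sum_{i=1}^{(k+1)n}\log\frac{|\mathbf e^T\hat v_i|}{|\mathbf e^T\hat w_i|}.
\end{equation}
\end{lemma}
\begin{proof}
Write the last row of $\widehat B^{-1}$ as $(\beta^T,g)$ and its last column as $(\gamma^T,g)^T$. Then $g=\det B/\det\widehat B$. Its residue $\kappa_i(\mathbf e^T\hat w_i)(\mathbf e^T\hat v_i)$ at $x_i$ is nonzero, where the $\kappa_i$ are as in \eqref{inverse} for $\widehat B$.

Let $\mathcal R$ be the space with basis $(z-x_i)^{-1}$. Evaluation at the points $\zeta_j$ maps $\mathcal R$ onto $\CC^{kn}$, and its kernel has the basis $z^lg$, $0\le l<n$. Hence the determinant of these $n$ functions together with any $kn$ further elements of $\mathcal R$ equals $\Gamma$ times the determinant of the values of the further elements at the $\zeta_j$. The constant $\Gamma\ne0$ does not depend on those elements.

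Since $\widehat B^{-1}=O(z^{-n})$, the components of $z^l\beta$ and of $z^l\gamma$ lie in $\mathcal R$ for $0\le l<n$. Using each family in turn, and reading off the residues from \eqref{inverse}, we find
\begin{align*}
\tau(x,\hat v)\prod_i\kappa_i\,\mathbf e^T\hat w_i&=\pm\Gamma\,\tau\big(\zeta,(\beta(\zeta_j))_j\big),\\
\tau(x,\hat w)\prod_i\kappa_i\,\mathbf e^T\hat v_i&=\pm\Gamma\,\tau\big(\zeta,(\gamma(\zeta_j))_j\big).
\end{align*}
At $\zeta_j$ we have $g=0$, so $\beta^TB=0$, $\beta^T\xi=1$, $B\gamma=0$ and $\eta^T\gamma=1$. Thus $\beta=v_j/(v_j^T\xi)$ and $\gamma=w_j/(\eta^Tw_j)$ there. Dividing the two identities gives \eqref{step}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}
\begin{proof}
We apply Lemma \ref{lem:step} in random unitary frames.

\medskip\noindent\emph{Step 1: general position.}
Call a matrix polynomial of degree $n$ \emph{generic} if its upper left $k\times k$ blocks are regular of degree $n$ and consecutive blocks have coprime determinants. This is a Zariski open condition. To see that it can be met, enlarge a regular $B$ as in Lemma \ref{lem:step}, with $y=z^n+t$ and constant $\xi,\eta$ such that $\eta^T\adj(B)\xi\ne0$ at the zeros of $\det B$. Then $\det\widehat B=y\det B-\eta^T\adj(B)\xi$ is coprime to $\det B$, and it has simple zeros for all but finitely many $t$.

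By continuity, after increasing $C_0$, we may assume that $Y$ is generic. Let $U,V$ be independent Haar unitary matrices. Then $\widetilde Y=UYV$ is almost surely generic, because a nonzero real analytic function on $U(r)^2$ vanishes only on a null set. Let $B_k$ be the upper left blocks of $\widetilde Y$ and $P_k=\det B_k$.

We sum \eqref{step} over the pairs $(B_k,B_{k+1})$. The law of $B_{k+1}$ is invariant under left and right multiplication by $U(k+1)$, which fixes the zeros and rotates the null vectors. So the last sum in \eqref{step} is integrable with mean zero. It remains to show, for $1\le k<r$, that
\begin{equation}\label{goal}
\EE\sum_{P_k(\zeta)=0}\log\frac{|\eta^Tw|}{|v^T\xi|}\le Cn\log n .
\end{equation}
Here $v,w\in\CC^k$ are the unit null vectors of $B_k(\zeta)$, and everything is evaluated at $\zeta$.

\medskip\noindent\emph{Step 2: distance to the points $z_i$.}
Let $d(z)=\min(1,\min_i|z-z_i|)$. We claim that
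\begin{equation}\label{loglog}
\EE\sum_{P_k(\zeta)=0}\log\log\frac e{d(\zeta)}\le Cn\log n .
\end{equation}
Let $s_1\ge\dots\ge s_r=0$ be the singular values of $Y(z_i)$. By (ii) and (iii),
\[
e^{-Cn\log n}\le|(\det Y)'(z_i)|=\big|\Tr\big(\adj(Y(z_i))\,Y'(z_i)\big)\big|\le e^{Cn}s_1\cdots s_{r-1}.
\]
Since $s_1\le e^{Cn}$, this gives $s_1\cdots s_k\ge e^{-Cn\log n}$.

To estimate $\EE\log|P_k(z_i)|$ we may replace $Y(z_i)$ by the diagonal matrix with entries $s_jt_j$, where the $t_j$ are independent and uniform on the unit circle. The minor then has degree at most one in each $t_j$. By Jensen's formula its geometric mean over the $t_j$ is at least the modulus of any coefficient. The coefficient of $t_1\cdots t_k$ is $s_1\cdots s_k$ times a minor of $U$ and a minor of $V$, whose logarithms are integrable. Hence $\EE\log|P_k(z_i)|\ge-Cn\log n$. In particular, almost surely no $\zeta$ equals a $z_i$.

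Jensen's formula on $D(z_i,1)$ gives
\[
\sum_\zeta\log^+\frac1{|\zeta-z_i|}\le Cn-\log|P_k(z_i)|.
\]
Summing over $i$, we get $\EE\sum_\zeta\log(e/d(\zeta))\le Cn^2\log n$. There are $kn$ zeros, so \eqref{loglog} follows from the concavity of the logarithm.

\medskip\noindent\emph{Step 3: an area estimate.}
The function
\[
\sigma(z)=\frac1{(1+|z|^2)\,d(z)\log(e/d(z))}
\]
satisfies $\int\sigma^2dA\le\pi+2\pi rn$. Let $R_k$ be the determinant of $B_k$ with its last row replaced by $\eta^T$. We claim that
\begin{equation}\label{area}
\EE\sum_{P_k(\zeta)=0}\sigma(\zeta)^2\left|\frac{R_k(\zeta)}{P_k'(\zeta)}\right|^2\le\frac1\pi\int\sigma^2dA\le Cn .
\end{equation}
This is the averaging device of Ahlfors \cite{Ahl}. Apply an independent Haar element of $SU(2)$ to rows $k$ and $k+1$ of $\widetilde Y$. This preserves the law of $\widetilde Y$ and rotates the pair $(P_k,R_k)$. It does not change the spherical derivative
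\[
h^\#=\frac{|P_k'R_k-P_kR_k'|}{|P_k|^2+|R_k|^2}
\]
of $h=P_k/R_k$. Common zeros of $P_k$ and $R_k$ contribute nothing to \eqref{area}. The other zeros of the rotated $P_k$ are the preimages under $h$ of a uniform point of the Riemann sphere, and each contributes $(\sigma/h^\#)^2$. These preimages have intensity $\pi^{-1}(h^\#)^2dA$, which proves \eqref{area}.

\medskip\noindent\emph{Step 4: the differential equation.}
Write $\Phi=\widetilde Y^{-1}\widetilde Y'=\sum_iA_i/(z-z_i)$. The behavior at infinity shows that $\sum_iA_i=nI_r$. Put $\lambda=0$ for $|z|\le2C_0$ and $\lambda=n/z$ otherwise. Then (i) gives
\begin{equation}\label{Phibound}
\|\Phi(z)-\lambda I_r\|\le\frac{n^C}{(1+|z|^2)\,d(z)}=n^C\sigma(z)\log\frac e{d(z)}.
\end{equation}
At a zero $\zeta$ of $P_k$, extend $v,w$ by zeros to $\tilde v,\tilde w\in\CC^r$. Since $\tilde v^T\widetilde Y\tilde w=0$,
\[
|v^TB_k'w|=|\tilde v^T\widetilde Y(\Phi-\lambda I_r)\tilde w|\le|\tilde v^T\widetilde Y|\,\|\Phi-\lambda I_r\| .
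\]
The matrix $\adj B_k(\zeta)$ is a nonzero multiple of $wv^T$, and therefore
\[
\frac{R_k}{P_k'}=\frac{(\eta^Tw)(\mathbf e^Tv)}{v^TB_k'w}.
\]
We combine the last three displays with $\log x\le x^2$ and obtain
\begin{equation}\label{pointwise}
\log\frac{|\eta^Tw|}{|v^T\xi|}\le\sigma^2\left|\frac{R_k}{P_k'}\right|^2+\log\log\frac ed+C\log n
+\log\frac1{|\mathbf e^Tv|}+\log\frac{|\tilde v^T\widetilde Y|}{|v^T\xi|}.
\end{equation}

Rotating the first $k$ rows of $\widetilde Y$ by a Haar element of $U(k)$ fixes the zeros and makes $v$ uniform on the unit sphere. The row $\tilde v^T\widetilde Y$ vanishes in its first $k$ entries, and its next entry is $v^T\xi$. Rotating the last $r-k$ columns fixes the zeros and makes the direction of this row uniform in $\CC^{r-k}$. So the last two terms of \eqref{pointwise}, summed over $\zeta$, have expectation $O(n)$. Together with \eqref{loglog} and \eqref{area} this proves \eqref{goal}.
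\end{proof}

\section{Proof of Theorem \ref{thm:diameter}}\label{sec:diameter}

\subsection{Extremal nodes}
Let $\mathcal P_n$ be the space of $\CC^r$-valued polynomials of degree less than $n$. Fix a large $n$. A \emph{node} is a functional
\[
\lambda(p)=e^{-nc_\alpha}\ell_\alpha^Tp(z),\qquad z\in K_\alpha,
\]
and $\|p\|$ is the maximum of $|\lambda(p)|$ over all nodes. The $\ell_\alpha$ span $\CC^r$, so this is a norm. On $\mathcal P_{n+1}$ it agrees with the Euclidean norm of the coefficients up to a factor $e^{Cn}$. Bernstein's inequality on each disk gives
\begin{equation}\label{Bernstein}
\|p'\|\le Cn\|p\|,\qquad p\in\mathcal P_{n+1}.
\end{equation}

The number $T_n>0$ is the largest modulus of the determinant of $rn$ nodes on the monomial basis of $\mathcal P_n$. By Cramer's rule, the basis dual to an extremal system of nodes consists of polynomials of norm one.

Move each point of an extremal system by at most $n^{-4}$ within its disk, so that all mutual distances become at least $n^{-5}$. A comparison of areas shows that this is possible. By \eqref{Bernstein}, the matrix of the new nodes on the old dual basis differs from the identity by $O(n^{-3})$ in each entry. So the determinant of the new nodes has modulus
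\[
T\ge T_n/2 .
\]
Call these nodes $\lambda_i$, with points $z_i$, indices $\alpha_i$ and vectors $v_i=\ell_{\alpha_i}$. With $\Sigma=\sum_ic_{\alpha_i}$ we have $T=|\tau(z,v)|e^{-n\Sigma}$. By Cramer's rule again, the dual basis $L_i$ satisfies $\|L_i\|\le2$.

\subsection{The matrix $Y$}
The space $\mathcal K=\{p\in\mathcal P_{n+1}:\lambda_i(p)=0\text{ for all }i\}$ has dimension $r$, and the coefficient of $z^n$ maps it bijectively to $\CC^r$. Choose $r$ further nodes whose determinant on $\mathcal K$ has maximal modulus. Let the columns of $Y(z)=Sz^n+\cdots$ be the dual basis of $\mathcal K$. Then
\begin{equation}\label{frame}
r^{-1/2}|f|\le\|Yf\|\le r^{1/2}|f|,\qquad f\in\CC^r .
\end{equation}
Since $v_i^TY(z_i)=0$ at $rn$ distinct points, $Y$ is regular with zeros $z_i$ and left null vectors $v_i$.

\begin{lemma}\label{lem:Y}
The matrix $Y$ satisfies the assumptions of Proposition \ref{prop:key}, with $C_0$ independent of $n$. The numbers in \eqref{inverse} satisfy $|\kappa_i|\ge e^{-nc_{\alpha_i}}/(Cn)$.
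\end{lemma}
\begin{proof}
The polynomial $(z-z_i)L_i$ lies in $\mathcal K$, so it equals $Yf_i$ for some $f_i\in\CC^r$. By \eqref{frame}, $|f_i|\le C$. Also $L_i(z_i)=Y'(z_i)f_i$, so that $1=\lambda_i(Y'f_i)\le Cn|f_i|$ by \eqref{Bernstein}.

For $p\in\mathcal P_n$ the interpolation formula $p=\sum_i\lambda_i(p)L_i$ becomes
\[
Y(z)^{-1}p(z)=\sum_i\frac{\lambda_i(p)f_i}{z-z_i}.
\]
Taking $p$ constant shows that $|\kappa_i|=e^{-nc_{\alpha_i}}|f_i|$, which gives the lower bound. Taking $p=Y'f$ shows that the residues of $Y^{-1}Y'$ are the maps $f\mapsto\lambda_i(Y'f)f_i$. They have norm at most $Cn$, which is (i).

Condition (ii) holds by construction. The coefficients of $Y$ are bounded by $e^{Cn}$ because of \eqref{frame}. Finally, $YS^{-1}f=z^nf-\sum_i\lambda_i(z^nf)L_i$ has norm at most $e^{Cn}|f|$, so \eqref{frame} gives $\|S^{-1}\|\le e^{Cn}$.
\end{proof}

\subsection{Comparison of consecutive degrees}
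\begin{proof}[Proof of Theorem \ref{thm:diameter}]
Lemma \ref{lem:product}, Proposition \ref{prop:key} and Lemma \ref{lem:Y} give
\[
|\tau(z,v)|^2=e^{\Theta(Y)}|\det S|^{-n}\prod_i|\kappa_i|^{-1}\le|\det S|^{-n}e^{n\Sigma+Cn\log n}.
\]
In terms of $T$ this reads
\begin{equation}\label{Euler}
\frac2n\log T\le-\log|\det S|-\Sigma+C\log n .
\end{equation}

Now use all $rn+r$ nodes on $\mathcal P_{n+1}$. Replacing the monomials of degree $n$ by the columns of $YS^{-1}$ does not change their determinant, and it makes the matrix block triangular. So the determinant has modulus $T|\det S|^{-1}$. Passing from the weights $e^{-nc_\alpha}$ to $e^{-(n+1)c_\alpha}$ multiplies it by $e^{-\Sigma+O(1)}$. By \eqref{Euler},
\[
\log T_{n+1}\ge\log T-\log|\det S|-\Sigma-C\ge\Big(1+\frac2n\Big)\log T_n-C\log n .
\]
Division by $(n+1)(n+2)$ gives \eqref{monotone}. The error terms there are summable, and $\log T_n\le Cn^2$ by Hadamard's inequality. Hence the limit exists and is finite.
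\end{proof}

\begin{corollary}\label{cor:gram}
Let $\mathcal G_n$ be the Gram determinant of the monomial basis of $\mathcal P_n$ for the Hilbert norm
\begin{equation}\label{Hilbert}
\Big(\sum_\alpha e^{-2nc_\alpha}\int_{K_\alpha}|\ell_\alpha^Tp|^2dA\Big)^{1/2}.
\end{equation}
Then $n^{-2}\log\mathcal G_n$ has a finite limit. This remains true if the $\ell_\alpha$ are nonzero but not normalized.
\end{corollary}
\begin{proof}
The norm \eqref{Hilbert} agrees with $\|p\|$ up to a factor $n^C$, by \eqref{Bernstein}. So does $(\sum_i|\lambda_i(p)|^2)^{1/2}$ for an extremal system of nodes, and that norm has Gram determinant $T_n^2$. Thus $\log\mathcal G_n=2\log T_n+O(n\log n)$.
\end{proof}

\section{The exponential kernel}\label{sec:kernel}

\subsection{Setup and statement}
Fix closed disks $X_1,\dots,X_q$ and $X_1',\dots,X_r'$ of positive radius, which may overlap. Write $X'_t=D(\beta_t,\delta_t)$. For multi-indices $m,m'$ with $|m|=|m'|=N$ put
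\[
Z_N(m,m')=\frac1{m!\,m'!}\int|D_N(a,b)|^2\prod_idA(a_i)\,dA(b_i),
\]
where $a$ ranges over $\prod_sX_s^{m_s}$ and $b$ over $\prod_t(X_t')^{m_t'}$.

\begin{proposition}\label{prop:counts}
Suppose that $m/N$ and $m'/N$ converge to vectors $\mathbf u$ and $\mathbf u'$ with positive entries. Then $\frac1{2N^2}\log Z_N(m,m')$ has a finite limit, which depends only on $\mathbf u$, $\mathbf u'$ and the disks.
\end{proposition}

For $x\in\RR^q$ and $y\in\RR^r$ consider the integral operator
\[
M=M_N(x,y):\bigoplus_tL^2(X'_t)\to\bigoplus_sL^2(X_s)
\]
with kernel $e^{N(zw-x_s-y_t)}$, $z\in X_s$, $w\in X'_t$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. Clearly $\sigma_1\le e^{CN}$. Truncating the Taylor series of $e^{Nzw}$ shows that for every $L$ there is a $C_L$, depending also on $x,y$, with
\begin{equation}\label{tail}
\sum_{k>C_LN}\sigma_k\le e^{-LN}.
\end{equation}
In the other direction, with $C$ independent of $x,y$,
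\begin{equation}\label{lower}
\sigma_N\ge e^{-N(\min_sx_s+\min_ty_t+C)}.
\end{equation}
Indeed, restrict $M$ to one pair of disks, with radii $\delta,\delta'$. Translating both to the origin multiplies $e^{Nzw}$ by a function of $z$ and a function of $w$, each of modulus $e^{O(N)}$. On centered disks $e^{Nzw}$ has the singular values $\pi N^k(\delta\delta')^{k+1}/(k+1)!$, $k\ge0$, which are at least $e^{-CN}$ for $k<N$.

\subsection{Reduction to vector polynomials}
\begin{lemma}\label{lem:logplus}
For all $x,y$ the sequence $N^{-2}\sum_k\log^+\sigma_k$ converges.
\end{lemma}
\begin{proof}
Let all $X_s$ lie in $D(0,R)$, and put
\[
\phi_t(z)=\Re(\beta_tz)+\delta_t|z|-y_t .
\]
We choose below a large $\rho\ge2R$, and after it a large integer $\kappa$. Let $\eps>0$ be small. Cover $D(0,\rho)$ by finitely many disks $D(p_j,\eps)$ with $|p_j|\le\rho$. For $n=\kappa N$ give $\mathcal P_n$ the Hilbert norm
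\[
|P|_*^2=\sum_{t,j}e^{-2N\phi_t(p_j)}\int_{D(p_j,\eps)}|P_t|^2dA,\qquad P=(P_1,\dots,P_r).
\]
Let $M'P\in\bigoplus_sL^2(X_s)$ have the components $e^{-Nx_s}(P_1+\dots+P_r)$, and let $\sigma_k'$ be the singular values of $M'$.

Both $|P|_*$ and $(|P|_*^2+\|M'P\|^2)^{1/2}$ are norms of the form \eqref{Hilbert}. The ratio of their Gram determinants is $\prod_{k\le rn}(1+\sigma_k'^2)$. So Corollary \ref{cor:gram} shows that $N^{-2}\sum_k\log^+\sigma_k'$ converges.

We claim that for large $N$, with $C$ independent of $\eps$,
\begin{equation}\label{compare}
\sigma_k\le e^{C\eps N}\sigma_k'+e^{-N},\qquad\sigma_k'\le e^{C\eps N}\sigma_k+e^{-N}.
\end{equation}
The $k$th singular value is the least distance within which a subspace of dimension less than $k$ approximates the image of the unit ball. It therefore suffices to approximate the image of each unit ball, within $e^{-N}$, by $e^{C\eps N}$ times the other.

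Let $\|h\|\le1$. Then $Mh$ has the components $e^{-Nx_s}\sum_tf_t$, where
\begin{equation}\label{ft}
f_t(z)=e^{-Ny_t}\int_{X_t'}e^{Nzw}h_t(w)\,dA(w),
\end{equation}
and $|f_t|\le Ce^{N\phi_t}$ on $\CC$. Let $P_t$ be the Taylor polynomial of $f_t$ of degree less than $\kappa N$. Given $L$, we have $|f_t-P_t|\le e^{-LN}$ on $D(0,\rho+1)$ if $\kappa$ is large. For large $L$ this yields $|P|_*\le e^{C\eps N}$ and $\|Mh-M'P\|\le e^{-N}$.

Conversely, let $|P|_*\le1$. Fix $t$, write $\delta=\delta_t$, and expand
\[
e^{N(y_t-\beta_tz)}P_t(z)=\sum_kg_kz^k .
\]
This function is bounded by $e^{C\eps N+N\delta|z|}$ on $D(0,\rho)$. By Cauchy's estimate on $|z|=\rho$, the terms with $k>N\delta\rho$ contribute at most $2e^{C\eps N}(eR/\rho)^{N\delta\rho}$ on $D(0,R)$. If $\rho$ is large, their contribution to $M'P$, summed over $t$, has norm less than $e^{-N}$. For $k\le N\delta\rho$, Cauchy's estimate on $|z|=k/(N\delta)$ and Stirling's formula give
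\[
|g_k|\le e^{C\eps N}\sqrt{k+1}\,\frac{(N\delta)^k}{k!}.
\]
Moreover,
\[
\frac{(N\delta z)^k}{k!}=\frac{k+1}{\pi\delta^2}\int_{D(0,\delta)}e^{Nzw}(\bar w/\delta)^k\,dA(w).
\]
So this part of $P_t$ has the form \eqref{ft} with $\|h_t\|\le e^{C\eps N}$. This proves \eqref{compare}.

For small $\eps$, \eqref{tail} and \eqref{compare} show that at most $CN$ of the $\sigma_k$ or $\sigma'_k$ exceed one, with $C$ independent of $\eps$. Hence $\sum\log^+\sigma_k$ and $\sum\log^+\sigma'_k$ differ by at most $C\eps N^2$. The upper and lower limits in the lemma thus differ by at most $C\eps$, and $\eps$ is arbitrary.
\end{proof}

By the Cauchy--Binet formula,
\begin{equation}\label{EN}
E_N(x,y):=\sum_{k_1<\dots<k_N}\sigma_{k_1}^2\cdots\sigma_{k_N}^2
=\sum_{|m|=|m'|=N}Z_N(m,m')\,e^{-2N(m\cdot x+m'\cdot y)} .
\end{equation}

\begin{lemma}\label{lem:Lambda}
The convex functions $\Lambda_N=\frac1{2N^2}\log E_N$ converge locally uniformly to a finite function $\Lambda$.
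\end{lemma}
\begin{proof}
We have $\prod_{k\le N}\sigma_k^2\le E_N\le\sigma_N^{2N}\prod_k(1+\sigma_k^2/\sigma_N^2)$. By \eqref{tail} and \eqref{lower} the two bounds differ by a factor $e^{O(N)}$. Next,
\[
\frac1{N^2}\sum_{k\le N}\log\sigma_k=\min_{u\in\RR}\Big[\frac1{N^2}\sum_k\log^+(e^{Nu}\sigma_k)-u\Big],
\]
and the minimum is attained at $u=-N^{-1}\log\sigma_N$, which stays bounded. The bracket is convex in $u$, and it converges by Lemma \ref{lem:logplus} with $x_s-u$ in place of $x_s$. Pointwise convergence of finite convex functions is locally uniform. This gives first the convergence of the minimum, and then the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counts}}
We must recover a single coefficient from the sum \eqref{EN}. The argument for this is due to Gurvits \cite{Gur}.

\begin{lemma}\label{lem:capacity}
If all entries of $m,m'$ are positive, then
\[
Z_N(m,m')\le\inf_{x,y}E_N(x,y)\,e^{2N(m\cdot x+m'\cdot y)}\le e^{2N}Z_N(m,m').
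\]
\end{lemma}
\begin{proof}
The first inequality is clear from \eqref{EN}. Let $K=M_N(0,0)$, and let $\Xi,\Xi'$ act as scalars $\xi_s,\xi'_t$ on the summands of the two Hilbert spaces. The entire function
\[
f(\xi,\xi')=\det(1+\Xi K\Xi'K^*)
\]
has nonnegative Taylor coefficients. Its part of degree $N$ in $\xi$ is \eqref{EN}, with $\xi_s=e^{-2Nx_s}$ and $\xi'_t=e^{-2Ny_t}$.

If all $\Im\xi_s<0$ and all $\Im\xi'_t>0$, then $\Xi^{-1}+K\Xi'K^*$ has positive definite imaginary part, so $f\ne0$. Approximating $K$ by operators of finite rank exhibits $f$ as a locally uniform limit of polynomials with nonnegative coefficients and the same zero-free region. By the theorems of Gauss--Lucas and Hurwitz, differentiating such a polynomial, or giving one variable a nonnegative value, yields either zero or a polynomial of the same kind.

Extract Taylor coefficients of $f$ in some variables, and give positive values to all but one of the others. The result $\varphi(t)=\sum\varphi_jt^j$ is a limit of real-rooted polynomials with nonnegative coefficients. By Newton's inequalities, $j\mapsto\log(j!\varphi_j)\in[-\infty,\infty)$ is concave. So for $k\ge1$ and $A>k!\varphi_k$ there is $\theta>0$ with $j!\varphi_j\le A\theta^{j-k}$ for all $j$. Then $\varphi(t)\le A\theta^{-k}e^{\theta t}$, and the choice $t=k/\theta$ shows that
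\[
\inf_{t>0}t^{-k}\varphi(t)\le e^k\varphi_k .
\]
Applying this to each variable in turn gives
\[
\inf_{\xi,\xi'>0}\xi^{-m}(\xi')^{-m'}f(\xi,\xi')\le e^{2N}Z_N(m,m').
\]
Since $E_N\le f$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counts}]
By Lemma \ref{lem:capacity},
\[
\frac1{2N^2}\log Z_N(m,m')=\inf_{x,y}\Big[\Lambda_N(x,y)+\frac{m\cdot x+m'\cdot y}N\Big]+O(1/N).
\]
The bracket does not change when a constant is added to all $x_s$ or to all $y_t$. So we may assume $\min x_s=\min y_t=0$, and then $\Lambda_N\ge-C$ by \eqref{lower}. As $\mathbf u,\mathbf u'$ have positive entries, the infimum can be restricted to a compact set independent of $N$. By Lemma \ref{lem:Lambda} it converges to
\begin{equation}\label{Legendre}
\min_{x,y}\big[\Lambda(x,y)+\mathbf u\cdot x+\mathbf u'\cdot y\big].
\end{equation}
\end{proof}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:general} and \ref{thm:zeros}}\label{sec:proofs}

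\subsection{Exponential sums}
In any one of its $2N$ variables, $D_N$ is a function of the form
\begin{equation}\label{expsum}
g(z)=\sum_{j=1}^Nc_je^{Nb_jz},\qquad|b_j|\le R,
\end{equation}
where we take $R\ge1$. Part (a) of the next lemma is a classical estimate of Tur\'an type; see \cite{Tij}.

\begin{lemma}\label{lem:Turan}
\leavevmode
\begin{itemize}
\item[\rm(a)] For all $x\in\CC$ and $h,\rho>0$,
\[
\max_{D(x,\rho)}|g|\le e^{N\rho(2R+1/h)}\max_{D(x,h)}|g| .
\]
\item[\rm(b)] Let $u=\log\max|g|$, where the maximum is over a compact family of functions \eqref{expsum}, not all zero. There is a positive measure $\lambda$ of mass at most $CN$ such that for $|x|\le R$ and $\eps\le1$,
\[
\max_{D(x,\eps)}u-u(x)\le CN\eps+\int\log\Big(1+\frac\eps{|x-\zeta|}\Big)d\lambda(\zeta).
\]
The constant $C$ depends only on $R$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $z\in D(x,\rho)$, let $\sum_{k<N}q_kw^k$ interpolate $w\mapsto e^{N(z-x)w}$ at the $b_j$. Then $g(z)=\sum_kq_kN^{-k}g^{(k)}(x)$. The divided differences of order $k$ are at most $(N\rho)^ke^{N\rho R}/k!$. So Newton's interpolation formula gives $\sum|q_k|h^{-k}\le e^{N\rho(2R+1/h)}$. By Cauchy's estimate, $N^{-k}|g^{(k)}(x)|\le h^{-k}\max_{D(x,h)}|g|$ for $k<N$.

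(b) The function $u$ is subharmonic. Let $x_0$ maximize it on $D(0,1)$. By (a), $u\le u(x_0)+CN$ on $D(x_0,8R)$. We use the Poisson--Jensen formula on this disk. Evaluated at $x_0$, it shows that the restriction $\lambda$ of the Riesz measure to $D(x_0,4R)$ has mass at most $CN$. By Harnack's inequality, the harmonic term and the Green potential of the remaining mass have gradient $O(N)$ on $D(x_0,3R)$. So $u(z)-\int\log|z-\zeta|\,d\lambda(\zeta)$ is $CN$-Lipschitz there, and the claim follows.
\end{proof}

\subsection{The maximum over a polydisk}
For any compactly supported probability measures $\mu,\nu$ define
\[
G(\mu,\nu)=\sup\ \limsup_{N\to\infty}\frac1{N^2}\log|D_N(\hat a^N,\hat b^N)|,
\]
with the supremum over all sequences that tend to $\mu$ and $\nu$. Given $(a^N,b^N)$, write $g_N=N^{-2}\log|D_N(a^N,b^N)|$. Let $g_N^\eps$ be the maximum of $N^{-2}\log|D_N|$ over the polydisk of radius $\eps$ around $(a^N,b^N)$.

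Lemma \ref{lem:Turan}(a) has the following consequence.
\begin{itemize}
\item[$(*)$] Within a fixed bounded set, any one entry of $(a,b)$ can be moved into a prescribed disk of radius $h$ while $|D_N|$ decreases by a factor of at most $e^{C_hN}$.
\end{itemize}
If $a$ consists of the $N$th roots of unity, then $D_N(a,\bar a)$ is the determinant of a circulant matrix whose eigenvalues are at least one. Moving all entries, we get for uniformly bounded spectra
\begin{equation}\label{apriori}
-C_\eps\le g_N^\eps\le C,\qquad0<\eps\le1 .
\end{equation}

\begin{proposition}\label{prop:polydisk}
If $a^N$ tends to $\mu$ and $b^N$ tends to $\nu$, then $\liminf g_N^\eps\ge G(\mu,\nu)$ for every $\eps\in(0,1]$.
\end{proposition}
\begin{proof}
Take a grid of squares of side $h=\eps/3$ whose lines carry no mass of $\mu+\nu$. Let $p_s$ be the centers of the squares of positive $\mu$-measure, let $\mathbf u$ be the vector of their masses, and put $X_s=D(p_s,2h)$. Define $X_t'$ and $\mathbf u'$ in the same way from $\nu$. Choose $m,m'$ as in Proposition \ref{prop:counts}, and call the limit there $\Gamma$.

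In any sequence that tends to $\mu$, we can discard $o(N)$ entries so that the rest lie in these squares, with at most $m_s$ in the $s$th one. The same holds for $\nu$.

Apply this to a competitor $(\hat a^N,\hat b^N)$. By $(*)$ we can move the discarded entries into the disks of radius $h$ around the centers, so as to complete the counts $m,m'$, at a cost $e^{o(N^2)}$. The mean value inequality on a polydisk of radius $h$ then gives
\[
|D_N(\hat a^N,\hat b^N)|^2\le e^{o(N^2)}Z_N(m,m').
\]
Hence $G(\mu,\nu)\le\Gamma$.

On the other hand, some point of the domain of integration has $|D_N|^2\ge e^{-o(N^2)}Z_N(m,m')$. The disk $X_s$ lies within distance $\eps$ of every point of its square. So after reordering, all but $o(N)$ entries of this point are within $\eps$ of the corresponding entries of $(a^N,b^N)$. We move the others by $(*)$ and find $\liminf g_N^\eps\ge\Gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
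\begin{proof}
Let the spectra be diffuse with limit $(\mu,\nu)$. We first show that
\begin{equation}\label{typical}
0\le\EE(g_N^\eps-g_N)\le C(\eps+\omega(\eps)),\qquad0<\eps\le1 .
\end{equation}
List the entries as $\xi_1,\dots,\xi_{2N}$. Let $\Psi_k$ be the maximum of $\log|D_N|$ when each of the first $k$ variables ranges over its disk $D(\xi_i,\eps)$ and the others stay fixed. Then
\[
\Psi_{k-1}=u(\xi_k),\qquad\Psi_k=\max_{D(\xi_k,\eps)}u,
\]
for a function $u$ that is independent of $\xi_k$. If $\Psi_k$ is finite, then $u$ is as in Lemma \ref{lem:Turan}(b). Integrating over $\xi_k$ first and using \eqref{omega}, we get
\[
\EE(\Psi_k-\Psi_{k-1})\le CN(\eps+\omega(\eps)).
\]
Since $\Psi_{2N}$ is finite by \eqref{apriori}, this applies successively for $k=2N,\dots,1$. Summation gives \eqref{typical}.

By Hoeffding's inequality and the Borel--Cantelli lemma, $a^N$ and $b^N$ tend to $\mu$ and $\nu$ almost surely. The definition of $G=G(\mu,\nu)$ and Proposition \ref{prop:polydisk} therefore give
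\[
\limsup g_N\le G\le\liminf g_N^\eps\qquad\text{almost surely}.
\]
Fatou's lemma applies on both sides because of \eqref{apriori}. With \eqref{typical} it shows that $G$ is finite and that
\[
G-C(\eps+\omega(\eps))\le\liminf\EE g_N\le\limsup\EE g_N\le G .
\]
Letting $\eps\to0$ gives $\EE g_N\to G$. Also $\EE(g_N-G)^+\to0$ by bounded convergence. Hence $g_N\to G$ in mean.

For the Vandermonde factor, replace $\log|a_i-a_j|$ by $\log(|a_i-a_j|+\eps)$. By \eqref{omega} this changes $N^{-2}\log|\Delta(a^N)|$ by at most $\omega(\eps)$ in mean, and it makes the kernel continuous. It follows that $N^{-2}\log|\Delta(a^N)|\to-\frac12I(\mu)$ in mean, and likewise for $b^N$. By \eqref{HCformula}, the limit \eqref{mainlimit} holds with
\begin{equation}\label{Fformula}
F(\mu,\nu)=G(\mu,\nu)+\tfrac12I(\mu)+\tfrac12I(\nu)-\tfrac34 .
\end{equation}
\end{proof}

\begin{remark}
The two proofs also show that $0\le\Gamma-G\le C(\eps+\omega(\eps))$. So for continuous potentials, $G(\mu,\nu)$ is the limit of the finite-dimensional convex problems \eqref{Legendre} as the grid is refined.
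\end{remark}

\subsection{Proof of Theorem \ref{thm:general}}
\begin{proof}
Let $a^N,b^N$ be deterministic sequences that tend to $\mu,\nu$. Let $\theta,\theta'\in\CC^N$ have independent entries, uniform on the unit disk. Then $(a^N+\eps\theta,b^N+\eps\theta')$ is diffuse with limit $(\mu_\eps,\nu_\eps)$, and so
\begin{equation}\label{smoothed}
\EE F_N(a^N+\eps\theta,b^N+\eps\theta')\to F(\mu_\eps,\nu_\eps).
\end{equation}
The function $H_N$ is entire, so $F_N$ is plurisubharmonic. The left-hand side of \eqref{smoothed} is therefore nondecreasing in $\eps$ and at least $F_N(a^N,b^N)$. This proves the monotonicity in (a), and part (b).

By \eqref{smoothed}, for each $\eps$ and all large $N$ there is a perturbation of size at most $\eps$ with $F_N\ge F(\mu,\nu)-\eps$. Letting $\eps$ tend to zero slowly with $N$, and using (b), we obtain (c).

Finally, suppose that the potentials are continuous, and let $F(\mu,\nu)$ now denote \eqref{Fformula}. Take independent samples from $\mu,\nu$ for $a^N,b^N$. Then \eqref{smoothed} still holds, and plurisubharmonicity gives $F(\mu,\nu)\le F(\mu_\eps,\nu_\eps)$. The perturbed spectra lie in the polydisk of radius $\eps$, so \eqref{typical} gives
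\[
G(\mu_\eps,\nu_\eps)\le G(\mu,\nu)+C(\eps+\omega(\eps)).
\]
Since $I(\mu_\eps)\le I(\mu)$ and $I(\nu_\eps)\le I(\nu)$, we conclude that $F(\mu_\eps,\nu_\eps)\to F(\mu,\nu)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zeros}}
\begin{proof}
The functions $u_N(z)=F_N(za^N,b^N)$ are subharmonic. By \eqref{HN} they satisfy $u_N(0)=0$ and $u_N(z)\le C|z|$. Such functions form a relatively compact, hence locally uniformly integrable, subset of $L^1_{\rm loc}(\CC)$. All its limit points are subharmonic.

For $z\ne0$ the spectra $(za^N,b^N)$ are diffuse, so $u_N(z)\to f(z)$ in mean. Thus $u_N\to f$ in measure on the product of $K$ with the probability space, and by uniform integrability also in $L^1$. The zero counting measure divided by $N^2$ is the Riesz measure of $u_N$, so its convergence follows.
\end{proof}

\section{Proof of Theorem \ref{thm:balayage}}\label{sec:balayage}

We use the following standard properties of partial balayage \cite{GS}. The function $u_\mu=U^\mu-U^{\mu^\flat}$ is nonnegative, and $\mu^\flat=dA/\pi$ on $\{u_\mu>0\}$. These conditions characterize $\mu^\flat$ among compactly supported measures $\le dA/\pi$ of the same mass. Both $u_\mu$ and $\mu^\flat$ increase with $\mu$. If $\mu$ has mass at most one and is supported in $D(0,R)$, then both are supported in a disk that depends only on $R$.

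\begin{proof}
The map $\mu\mapsto\mu^\flat$ is weakly continuous on such measures. Indeed, $u_\mu$ converges in $L^1$ along any sequence for which $\mu$ and $\mu^\flat$ converge weakly, so the characterizing conditions pass to the limit. Since the densities are bounded, $J(\mu^\flat)$ is continuous too. In \eqref{diagonal} we may therefore assume that the $a_i$ are distinct.

Put $\mu_k=\frac1N\sum_{i\le k}\delta_{a_i}$, $Q_k=Q_{\mu_k}$ and $W_k(z)=\prod_{i\le k}(z-a_i)$. Let
\[
\mathcal B_k(z)=\sup\Big\{|f(z)|^2:\ f\text{ entire},\ \frac N\pi\int|fW_k|^2e^{-N|\zeta|^2}dA(\zeta)\le1\Big\}.
\]
Since $e^{Nz\bar w}$ is the reproducing kernel of Fock space, Gram--Schmidt orthogonalization in \eqref{HCformula} gives
\begin{equation}\label{GramSchmidt}
H_N(a,\bar a)=\gamma_N\prod_{k=0}^{N-1}\mathcal B_k(a_{k+1}).
\end{equation}

We claim that
\begin{equation}\label{Bergman}
NQ_k-C\log N\le\log\mathcal B_k\le NQ_k\qquad\text{on }D(0,R).
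\end{equation}
The function $N^{-1}\log\mathcal B_k$ is subharmonic and at most $|z|^2+2U^{\mu_k}$, which gives the upper bound. For the lower bound at $x$, let $\chi$ be a cutoff at scale $1/N$ that equals one near $x$. By H\"ormander's estimate \cite[Theorem 4.4.2]{Hor}, the equation $\bar\partial\psi=\bar\partial\chi/(z-x)$ has a solution with
\[
\int\frac{|\psi|^2e^{-(N-1)Q_k}}{(1+|z|^2)^2}\,dA\le\int\frac{|\bar\partial\chi|^2}{|z-x|^2}\,e^{-(N-1)Q_k}dA\le CN^2e^{-NQ_k(x)}.
\]
Here we used that the $Q_k$ are uniformly bounded and Lipschitz on bounded sets. The function $f=\chi-(z-x)\psi$ is entire and $f(x)=1$. We have
\[
|W_k|^2e^{-N|z|^2}\le e^{-NQ_k},\qquad|z-x|^2e^{-Q_k}\le C(1+|z|^2)^{-2},
\]
so $f$ gives the lower bound in \eqref{Bergman}.

Next let $\theta=\mu_{k+1}^\flat-\mu_k^\flat$. This is a positive measure of mass $1/N$ and density at most $1/\pi$. Hence $U^\theta=O(N^{-1}\log N)$ on bounded sets. Expanding the energy gives
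\[
J(\mu_{k+1}^\flat)-J(\mu_k^\flat)=\int Q_{k+1}\,d\theta-I(\theta).
\]
By Green's formula,
\[
\int Q_{k+1}\,d\theta-\frac{Q_{k+1}(a_{k+1})}N=2\int(u_{\mu_{k+1}}-u_{\mu_k})\Big(\frac{dA}\pi-d\mu_{k+1}^\flat\Big).
\]
The right-hand side vanishes, because $0\le u_{\mu_k}\le u_{\mu_{k+1}}$. Since $Q_{k+1}-Q_k=2U^\theta$, summation over $k$ yields
\[
J(\mu_a^\flat)=\frac1N\sum_{k=0}^{N-1}Q_k(a_{k+1})+O(N^{-1}\log N).
\]
Together with \eqref{GramSchmidt} and \eqref{Bergman} this proves \eqref{diagonal}.

From \eqref{diagonal} and Theorem \ref{thm:general}(b) we get $F(\mu,\bar\mu)\ge J(\mu^\flat)-\frac34$. The Cauchy--Schwarz inequality in the $N$th exterior power of Fock space gives
\[
|H_N(a,b)|^2\le H_N(a,\bar a)\,H_N(\bar b,b).
\]
Applied to the sequences in Theorem \ref{thm:general}(c), it gives the opposite inequality.
\end{proof}

\section{Conclusion and open questions}

Theorem \ref{thm:main} establishes the existence of the limit but does not in general evaluate it. For real spectra it is the functional of \cite{Mat,GZ}, and for conjugate spectra it is given by Theorem \ref{thm:balayage}. Elsewhere one would like to describe it through a spectral curve, as is done for the polynomials in \cite{KKL}. This should also locate the limiting zeros in Theorem \ref{thm:zeros}.

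We have not shown that $F$ is finite for measures with discontinuous potentials, or that it is weakly continuous. We also do not know whether the convergence in Theorem \ref{thm:zeros} holds for all deterministic spectra. The example in the introduction does not exclude this, since it concerns a single value of the coupling constant.

\end{document}
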